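\documentclass[twocolumn,10pt,conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\F}{\mathbf{F}_q}
\newcommand{\Ex}{\mathbf{E}}

\begin{document}
\title{The Second-Order Term of Relative Generalized Hamming Weight for Almost Every Prescribed Subcode}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}

\begin{abstract}
Matsumoto showed that over any finite field there are nested
codes $C_2\subset C_1$ of length $n$ whose $t$-th relative generalized
Hamming weight is within $o(n)$ of the Singleton bound when $t$ is
proportional to $n$. We determine the order of the error term, for all
$t$, when a typical subcode $C_2$ is prescribed. Fix $q$ and rates
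$0<R_2<R_1<1$. Every $C_2$ has a supercode $C_1$ with error $O(n/t)$.
Our main result is that for almost every $C_2$, \emph{every} supercode
has error at least $\lfloor cn/t\rfloor$, with a constant $c>0$. If
$R_1-R_2$ is small and $t$ is far from the scales $1$, $\sqrt n$ and
$n$, then the optimal coefficient of $n/t$ is close to the entropy
$H_q(R_1)$. The main tool is a counting theorem: only $q^{o(n^2)}$
linear codes have their $t$-th generalized Hamming weight within
$o(n/t)$ of the Singleton bound, for $t=o(n)$.
\end{abstract}

\section{Introduction}
A linear ramp secret sharing scheme is described by two nested codes
$D_2\subset D_1\subset\F^n$. The shares form a codeword of $D_1$, and
the secret is its coset modulo $D_2$ \cite{chen07}. The least number of
shares that reveal $t$ symbols of information is the $t$-th relative
generalized Hamming weight (RGHW) $M_t(C_1,C_2)$ of $C_1=D_2^\perp$ and
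$C_2=D_1^\perp$ \cite{luo05,kurihara12}. It is at most $n-\dim C_1+t$,
and we call the difference the \emph{defect}. One wants to know how
small the defect can be over a fixed field.

Matsumoto \cite{matsumoto14} proved that the defect can be $o(n)$ when
$t$ is proportional to $n$. For fixed $t$ he obtained a defect of about
$nH_q(\delta)/t$, where $\delta=M_t/n$. Bounds of the same
Gilbert--Varshamov type are in \cite{helleseth95,zhuang13}. Geil et al.\
\cite{geil15} extended the first result to a pair and its dual
simultaneously, and studied algebraic geometry codes.

Much less is known in the converse direction. The Plotkin-type bound
forces only a defect of order $nq^{-t}$. For $C_2=\{0\}$, the gap
between $nq^{-t}$ and $n/t$ is the problem of the list size of linear
codes under erasures; see \cite{guruswami03} and
\cite[Open Problem 1]{ding14}. Guruswami and Narayanan \cite{gn14}
showed, in that language, that a random code has defect $\Omega(n/t)$
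for fixed large $t$, except with probability $2^{-\Omega(n)}$. This does
not control the best supercode of a given $C_2$, because there are
$q^{\Theta(n^2)}$ supercodes to choose from.

In this paper $C_2$ is prescribed and $C_1$ is optimized. In secret
sharing this means that the code $D_1$ containing the share vectors is
given. We first note in Proposition \ref{prop:direct} that the theorem
of \cite{matsumoto14} holds for every $C_2$, with defect $O(n/t)$ for all
$t$ at once. This part is a routine union bound. Our contribution is the
matching converse. Theorem \ref{th:order} states that for fixed rates
$0<R_2<R_1<1$ and almost every $C_2$, no supercode has defect below
$\lfloor cn/t\rfloor$ for any $t$. Theorem \ref{th:constant} locates the
optimal coefficient near $H_q(R_1)$ when $R_1-R_2$ is small and $t$ is
far from $1$, $\sqrt n$ and $n$. Both follow from upper bounds on the
number of codes with small defect, Theorems \ref{th:count} and
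\ref{th:count2}. We do not prove a converse for every $C_2$; see
Remark \ref{rem:limits}.

The counting argument follows the fingerprint method of Kleitman and
Winston \cite{kw82}, in which a small part of an object confines the
rest to a small set. It also uses the known device of restoring
min-entropy by fixing values that are too likely, as in \cite{goos16}.

\section{Preliminaries}
Throughout, $q$ is a fixed prime power. For $I\subseteq\{1,\ldots,n\}$
let $V_I$ be the space of vectors in $\F^n$ that vanish outside $I$.
Let $C_2\subset C_1\subset\F^n$ have dimensions $k_2<k_1$. For
$1\le t\le k_1-k_2$, the RGHW $M_t(C_1,C_2)$ is the least size of a set
$I$ with
\[
\dim C_1\cap V_I-\dim C_2\cap V_I\ge t.
\]
The defect is
\[
\sigma_t(C_1,C_2)=n-k_1+t-M_t(C_1,C_2).
\]
It is nonnegative by the Singleton bound \cite{luo05}. For a single code
we write $d_t(C)=M_t(C,\{0\})$ and $\sigma_t(C)=\sigma_t(C,\{0\})$.

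We put $H_q(x)=-x\log_qx-(1-x)\log_q(1-x)$. This function is concave,
symmetric about $1/2$, and at most $1$. We have
\cite[Example 11.1.3]{cover06}
\begin{equation}
\frac{q^{nH_q(d/n)}}{n+1}\le\binom nd\le q^{nH_q(d/n)}.
\label{eq:binom}
\end{equation}
The result that we sharpen is the following.

\begin{proposition}\label{prop:source}\cite[Theorem 9]{matsumoto14}
Let $R_1,\delta\in[0,1]$, $0<\tau\le\min\{R_1,\delta\}$ and
$0\le R_2\le R_1-\tau$. If $\delta<1+\tau-R_1$, then for large $n$ some
pair $C_2\subset C_1\subset\F^n$ with rates $R_2$ and $R_1$, up to
rounding, satisfies
$M_{\lceil n\tau\rceil}(C_1,C_2)\ge\lfloor n\delta\rfloor$.
\end{proposition}

We need two standard lemmas.

\begin{lemma}\label{lem:random}
Let $W$ be a uniformly random subspace of codimension $b$ in a
finite-dimensional space over $\F$, and let $U$ be a fixed subspace.
Then $\Pr[U\subseteq W]\le q^{-b\dim U}$. If $\dim U\le d$, then
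\[
\Pr[\dim U\cap W\ge u]\le 4q^{-u(b+u-d)}.
\]
\end{lemma}
\begin{IEEEproof}
In an ambient space of dimension $N$, the first probability is zero or
equals $\prod_{0\le i<\dim U}(q^{N-b}-q^i)/(q^N-q^i)$, and each factor is
at most $q^{-b}$. The space $U$ has at most $4q^{u(d-u)}$ subspaces of
dimension $u$, because $\prod_{i\ge1}(1-q^{-i})>1/4$. A union bound over
them gives the second claim.
\end{IEEEproof}

The next lemma is a form of Wei's duality \cite{wei91}.

\begin{lemma}\label{lem:dual}
Let $C$ be an $[n,k]$ code, $1\le t\le k$ and $1\le s\le n-k$. Then
$\sigma_t(C)\ge s$ if and only if $\sigma_s(C^\perp)\ge t$.
\end{lemma}
\begin{IEEEproof}
Let $|I|=n-k+t-s$, so that its complement $\bar I$ has size $k+s-t$.
The projection of $C$ to $\bar I$ has dimension
$k-\dim C\cap V_I=|\bar I|-\dim C^\perp\cap V_{\bar I}$. Hence
$\dim C\cap V_I\ge t$ if and only if
$\dim C^\perp\cap V_{\bar I}\ge s$. Each of the two conditions of the
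lemma says that this happens for some such $I$.
\end{IEEEproof}

\section{Metrics for RGHW with a Prescribed Subcode}
Proposition \ref{prop:source} leaves two questions open. It does not say
which codes can serve as $C_2$. It also does not give the size of the
defect, which is all that distinguishes good pairs once the first-order
term is known. We study both through the following quantities.

\begin{definition}\label{def:metric}
For $C_2\subset\F^n$ and $\dim C_2+t\le k_1\le n$, let
\[
\sigma_t^*(k_1,C_2)=\min_{C_1\supset C_2,\ \dim C_1=k_1}
\sigma_t(C_1,C_2).
\]
For fixed $t$ and $R_2<R_1$, let
\[
\delta_q^*(t,R_1,R_2)=\limsup_{n\to\infty}\ \min_{C_2}\
\max_{C_1\supset C_2}\frac{M_t(C_1,C_2)}{n},
\]
where $\dim C_i=\lfloor nR_i\rfloor$.
\end{definition}

Suppose that the shares must lie in $C_2^\perp$. Then even in the best
scheme, some adversary learns $t$ symbols from $\sigma_t^*$ fewer shares
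than the Singleton bound would require. Replacing the minimum over $C_2$
by a maximum gives, up to rounding, the metric $\delta_q^0$ of
\cite{matsumoto14}. When $k_1=\dim C_2+t$, the largest value of $M_t$ is
the generalized covering radius of $C_2$ \cite{elimelech21}. Our
interest is in the case where $k_1-\dim C_2$ is proportional to $n$.

\begin{proposition}\label{prop:direct}
Let $C_2\subset\F^n$ be any code of dimension $k_2$, and let
$k_2<k_1\le n$. There is a code $C_1\supset C_2$ of dimension $k_1$ such
that, for all $1\le t\le k_1-k_2$,
\begin{equation}
t\,\sigma_t(C_1,C_2)\le nH_q\Bigl(\frac{M_t(C_1,C_2)}{n}\Bigr)
+\log_q(8n^2).\label{eq:direct}
\end{equation}
\end{proposition}
\begin{IEEEproof}
Choose $W=C_1/C_2$ uniformly among the subspaces of codimension $n-k_1$
in $\F^n/C_2$. Let $U_I$ be the image of $V_I$ in this quotient. Then
$\dim U_I\le|I|$ and
\[
\dim C_1\cap V_I-\dim C_2\cap V_I=\dim U_I\cap W.
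\]
Call a pair $(t,d)\in\{1,\ldots,n\}^2$ forbidden if
$t(n-k_1+t-d)>nH_q(d/n)+\log_q(8n^2)$. By Lemma \ref{lem:random} and
(\ref{eq:binom}), a forbidden pair satisfies $M_t(C_1,C_2)=d$ with
probability at most $4\binom ndq^{-t(n-k_1+t-d)}\le1/(2n^2)$. With
probability at least $1/2$ this happens for no forbidden pair.
\end{IEEEproof}

For $t=\lceil n\tau\rceil$ the defect in (\ref{eq:direct}) is bounded
independently of $n$. Thus any $C_2$ can be used in
Proposition \ref{prop:source}.

\section{The Number of Codes with Small Defect}
Let $N(n,k,t,s)$ be the number of $[n,k]$ codes $C$ with
$\sigma_t(C)<s$. Let $S(n,k,t,s)$ be the number of those having a
systematic generator matrix, that is, one whose first $k$ columns form
the identity. Every code has an information set, so
\begin{equation}
N(n,k,t,s)\le 2^nS(n,k,t,s).\label{eq:NS}
\end{equation}
By Lemma \ref{lem:dual}, for $1\le t\le k$ and $1\le s\le n-k$,
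\begin{equation}
N(n,k,t,s)=N(n,n-k,s,t).\label{eq:sym}
\end{equation}

The idea of the next proposition is as follows. The first $m$ columns
of a generator matrix define a random subcode with almost $k$ zero
coordinates. We try to give it further zeros, one column at a time. If
the defect is small, this attempt must stop early. When it stops, all the
unused columns lie in a small set that has a short description.

\begin{proposition}\label{prop:container}
Let $k\le m\le n$ and $t,s,r$ be positive integers, and let
$0<\eta\le1$ and $0\le\beta\le k$. Put
\begin{gather*}
T=t+r-1,\qquad v=\Bigl\lceil\frac{rT+2}{\log_q(1+\eta)}\Bigr\rceil,\\
e=t+v,\qquad j=s+e,\\
z=\lfloor(1+\eta)(mq^{-r}+k+s)\rfloor.
\end{gather*}
Suppose that $e\le k$ and
\begin{equation}
2q^{-re}\binom{z}{k-e}\binom{m}{k-e}^{-1}<q^{-r\beta-j(T+1)}.
\label{eq:cond}
\end{equation}
Then
\begin{multline}
\log_qS(n,k,t,s)\le k(n-k)-(n-m)(\beta-2T-2)\\
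+(j+r)\bigl(k+T+\log_q(3n)\bigr).\label{eq:container}
\end{multline}
\end{proposition}
\begin{IEEEproof}
Let $g_1,\ldots,g_n\in\F^k$ be the columns of the systematic generator
matrix of a code $C$ with $\sigma_t(C)<s$. A subcode of dimension $t$
has at most $n-d_t(C)<k+s$ zero coordinates. Equivalently,
\begin{equation}
|\{i\mid g_i\in U\}|<k+s\quad\text{whenever }\dim U\le k-t.
\label{eq:hyp}
\end{equation}

\emph{Step 1: a random matrix.}
Choose a uniformly random subset $K\subseteq\{1,\ldots,m\}$ of size
$k-e$. The row vectors $y$ with $yg_i=0$ for all $i\in K$ form a space
$K^\circ$ of dimension at least $e$. Let $Y$ be a $T\times k$ matrix
whose rows are independent and uniform in $K^\circ$. Since
$e\ge v\ge T+2$,
\[
\Pr[\operatorname{rank}Y<T]\le q^{T-e}\le1/4.
\]

For a matrix $B$ with $k$ columns let $Z(B)$ be the number of $i\le m$
with $Bg_i=0$. Fix $K$ and an $r\times T$ matrix $A$ of rank $r$. The
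rows of $AY$ are independent and uniform in $K^\circ$. Draw $v$ indices
independently and uniformly from $\{1,\ldots,m\}$, and add the
corresponding columns one by one to the span of $\{g_i\mid i\in K\}$.
Let $\rho$ be the total increase in dimension. Computing in two ways the
probability that $AY$ annihilates all the drawn columns gives
\[
\Ex[(Z(AY)/m)^v]=\Ex[q^{-r\rho}].
\]
Before each draw the span has dimension at most $k-e+v=k-t$. By
(\ref{eq:hyp}), the draw fails to increase the dimension with
conditional probability at most $(k+s)/m$. Therefore
\[
\Ex[q^{-r\rho}]\le\bigl(q^{-r}+(k+s)/m\bigr)^v,
\]
and Markov's inequality gives
\[
\Pr[Z(AY)>z]\le(1+\eta)^{-v}\le q^{-rT-2}.
\]
There are at most $q^{rT}$ matrices $A$. Hence, with probability at
least $1/2$, $Y$ has rank $T$ and $Z(AY)\le z$ for all $A$ of rank $r$.
From now on the law of $Y$ is conditioned on this event. This law
depends only on $g_1,\ldots,g_m$.

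Let $A$ have rank $r$ and let $B$ be any $r\times k$ matrix. The event
$AY=B$ requires $Z(B)\le z$, and it requires $Bg_i=0$ for all $i\in K$.
Given $K$, its probability before the conditioning is at most $q^{-re}$.
By (\ref{eq:cond}),
\begin{equation}
\Pr[AY=B]<q^{-r\beta-j(T+1)}.\label{eq:spread}
\end{equation}

\emph{Step 2: the selection process.}
We maintain an event $\mathcal E$, initially the sure event, and a set
$J$ of row indices, initially $\{1,\ldots,T\}$. Let $Y_J$ be the
submatrix with rows in $J$. There are two kinds of moves.
\begin{enumerate}
\item Choose a nonzero $a\in\F^T$ supported in $J$, and $y\in\F^k$, with
$\Pr[aY=y\mid\mathcal E]\ge q^{-\beta}$. Intersect $\mathcal E$ with
$\{aY=y\}$, and remove from $J$ the first index at which $a$ is nonzero.
\item Choose an index $i>m$, not chosen before, with
$\Pr[Y_Jg_i=0\mid\mathcal E]\ge q^{-|J|}/2$. Intersect $\mathcal E$ with
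$\{Y_Jg_i=0\}$.
\end{enumerate}
We stop after $r$ moves of the first kind, after $j$ moves of the second
kind, or when no move is possible. At all times
\begin{equation}
\Pr[\mathcal E]\ge q^{-r\beta-j(T+1)}.\label{eq:mass}
\end{equation}

The vectors $a$ of the first kind of move are linearly independent,
since each is nonzero at an index where all later ones vanish. So $r$
such moves would give $\mathcal E\subseteq\{AY=B\}$ with $A$ of rank
$r$. This is impossible by (\ref{eq:spread}) and (\ref{eq:mass}). In
particular we always have $|J|\ge T-(r-1)=t$.

Suppose that $j$ moves of the second kind are made, and take any outcome
$Y$ in the final event $\mathcal E$. The set $J$ only shrinks, so the
final $Y_J$ annihilates the $j$ chosen columns. It also annihilates
$k-e$ of the first $m$ columns. Its kernel thus has dimension at most
$k-t$ and contains $k-e+j=k+s$ columns, contrary to (\ref{eq:hyp}).
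Hence the process stops because no move is possible.

\emph{Step 3: the remaining columns.}
With the final $\mathcal E$ and $J$, define for $x\in\F^k$
\[
f(x)=q^{|J|}\Pr[Y_Jx=0\mid\mathcal E],
\]
and let $X=\{x\mid f(x)<1/2\}$. No move of the second kind is possible,
so $X$ contains every unchosen $g_i$ with $i>m$.

Let $\psi$ be a nontrivial additive character of $\F$, and put
$p_a(y)=\Pr[aY=y\mid\mathcal E]$. Then
\[
f(x)-1=\sum_{a}\ \sum_{y\in\F^k}p_a(y)\psi(yx),
\]
where $a$ runs over the nonzero vectors supported in $J$. For uniform
$x$, the inner sum has mean square absolute value $\sum_yp_a(y)^2$. This
is at most $q^{-\beta}$, because no move of the first kind is possible.
The triangle inequality gives $\Ex_x[(f(x)-1)^2]\le q^{2T-\beta}$, and
so
\[
|X|\le4q^{k+2T-\beta}\le q^{k+2T+2-\beta}.
\]

\emph{Step 4: counting.}
We describe $C$ by three items. The first is $g_{k+1},\ldots,g_m$, with
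$q^{k(m-k)}$ possibilities. The second is the list of moves, each
recorded as $(a,y)$ or as $(i,g_i)$, and padded with blanks to length
$j+r$. The number of lists is at most
\[
(q^{T+k}+nq^k+1)^{j+r}\le(3nq^{T+k})^{j+r}.
\]
These two items determine $X$. The third is the list of the unchosen
columns with $i>m$. Since $\beta\le k$, it has at most
$q^{(k+2T+2-\beta)(n-m)}$ possibilities. The product of the three bounds
gives (\ref{eq:container}).
\end{IEEEproof}

There are about $q^{k(n-k)}$ codes of dimension $k$. The next theorem
shows that a defect much smaller than $n/t$ removes almost all of this
exponent.

\begin{theorem}\label{th:count}
For every $\epsilon>0$ there is $c=c(q,\epsilon)>0$ with the following
property. If $n$ is sufficiently large, $1\le t\le k$, $1\le s\le n-k$
and $ts\le cn$, then
\[
N(n,k,t,s)\le q^{\epsilon n^2}.
\]
\end{theorem}
\begin{IEEEproof}
By (\ref{eq:sym}) we may assume $t\le s$. Let $0<\eta\le1/8$ be a small
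constant. In this proof the constants in $O(\cdot)$ depend only on $q$,
and $n$ is large in terms of $q$ and $\eta$. Put
$\kappa=\lfloor\eta^2n\rfloor$ and $m=\lceil\eta n\rceil$. If $k<\kappa$
or $n-k<m$, then
\[
N(n,k,t,s)\le2^nq^{k(n-k)}\le q^{O(\eta n^2)}.
\]
So assume $k\ge\kappa$ and $n-k\ge m$. Then $n'=n-k+\kappa$ lies between
$m$ and $n$.

We apply Proposition \ref{prop:container} with length $n'$, dimension
$\kappa$ and $r=1$. Here $T=t$, $e=O(t/\eta)$ and $j=O(s/\eta)$, so
$j(t+1)=O(cn/\eta)$. Take $c$ to be a small multiple of $\eta^4$, so that
$j(t+1)\le\eta\kappa$. Then $t$, $s$, $e$ and $j$ are all at most
$\eta\kappa$. Moreover
\[
z/m\le(1+\eta)(q^{-1}+2\eta)\le1.
\]
The left side of (\ref{eq:cond}) is therefore at most
\[
2q^{-e}(z/m)^{\kappa-e}\le q^{-\kappa+O(\eta\kappa)}.
\]
Hence (\ref{eq:cond}) holds with $\beta=(1-K_q\eta)\kappa$ for some
$K_q>0$ depending only on $q$. We take $\eta<1/K_q$. Now
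(\ref{eq:container}) gives
\begin{align*}
\log_qS(n',\kappa,t,s)&\le\kappa m+n(K_q\eta\kappa+2t+2)
+O(\eta\kappa^2)\\
&=O(\eta\kappa n).
\end{align*}

Consider the systematic generator matrix of an $[n,k]$ code $C$ with
$\sigma_t(C)<s$. Divide its rows into $\lfloor k/\kappa\rfloor$ groups of
$\kappa$ rows and a remainder of fewer than $\kappa$ rows. In each group
delete the $k-\kappa$ identity columns that vanish on it. This leaves a
systematic generator matrix of an $[n',\kappa]$ code $C'$ with
$d_t(C')\ge d_t(C)$. The codes $C'$ and $C$ have the same redundancy, so
$\sigma_t(C')<s$. Consequently
\[
S(n,k,t,s)\le q^{\kappa n}S(n',\kappa,t,s)^{\lfloor k/\kappa\rfloor}
\le q^{O(\eta n^2)}.
\]
By (\ref{eq:NS}) the theorem follows when $\eta$ is small enough.
\end{IEEEproof}

The second counting theorem reaches almost up to the threshold
$ts=nH_q(R)$ suggested by Proposition \ref{prop:direct}. It is essential
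that the saving $\epsilon$ does not depend on $t$.

\begin{theorem}\label{th:count2}
Let $0<R<1$ and $0<\gamma<H_q(R)$. There are $\epsilon>0$ and $L$ with
the following property. Suppose that $n$ is sufficiently large,
$|k-nR|\le1$, $t\le k$, $s\le n-k$, and
\[
ts\le(H_q(R)-\gamma)n,\qquad L\le\min\{t,s\}\le\sqrt n/L.
\]
Then $N(n,k,t,s)\le q^{k(n-k)-\epsilon n^2}$.
\end{theorem}
\begin{IEEEproof}
By (\ref{eq:sym}) and $H_q(R)=H_q(1-R)$, it suffices to treat $t\le s$
for every $R$. Write $H=H_q(R)$. Choose $\eta>0$ so small that
$R'=R+5\eta$ is less than $1-\eta$ and
\begin{equation}
(1-\eta)H_q\Bigl(\frac{R}{1-\eta}\Bigr)-R'H_q\Bigl(\frac{R}{R'}\Bigr)
>H-\frac{\gamma}{4}.\label{eq:eta}
\end{equation}
Choose $r$ with $q^{-r}\le\eta$, and put $b=\min\{\gamma/(4r),R/2\}$.
We apply Proposition \ref{prop:container} with
$m=\lfloor(1-\eta)n\rfloor$ and $\beta=bn$. In this proof the constants
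in $O(\cdot)$ depend on $q$, $\eta$ and $r$, but not on $L$.

We have $e=O(t)=O(\sqrt n)$, so $k-e=nR+o(n)$. We also have
$s\le n/t\le n/L$. If $L\ge1/\eta$, then
$z\le(1+\eta)(k+2\eta n)\le nR'$ for large $n$. By (\ref{eq:binom}) and
(\ref{eq:eta}), the left side of (\ref{eq:cond}) is at most
$q^{-(H-\gamma/4)n}$ for large $n$. On the other hand,
\begin{align*}
r\beta+j(T+1)&\le\gamma n/4+(s+e)(t+r)\\
&\le(H-3\gamma/4)n+O(n/L).
\end{align*}
Thus (\ref{eq:cond}) holds if $L$ is large. Since $T=O(\sqrt n)$ and
$j\le n/L+O(\sqrt n)$, the bounds (\ref{eq:NS}) and
(\ref{eq:container}) give
\[
\log_qN(n,k,t,s)\le k(n-k)-\eta bn^2+\frac{n^2}{L}+o(n^2).
\]
We take $L\ge4/(\eta b)$ and $\epsilon=\eta b/2$.
\end{IEEEproof}

\begin{remark}
A linear code corrects $d$ erasures with lists of size less than $q^t$
if and only if $d_t(C)>d$ \cite{guruswami03}. Fix $0<R<1$ and
$\epsilon>0$, let $c$ be as in Theorem \ref{th:count}, and let
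$\gamma>0$ be small. Take $t=\lfloor c/(2\gamma)\rfloor$ and
$s=\lfloor2\gamma n\rfloor$. We find that for large $n$ at most
$q^{\epsilon n^2}$ linear codes of rate $R$ correct a fraction
$1-R-\gamma$ of erasures with lists of size less than
$q^{\lfloor c/(2\gamma)\rfloor}$. The theorem of \cite{gn14}, which has
an explicit constant in the list size, bounds the number of such
exceptional codes by $q^{R(1-R)n^2-\Omega(n)}$.
\end{remark}

\section{Asymptotic Analysis}
In this section $0<R_2<R_1<1$ are fixed and $k_i=\lfloor nR_i\rfloor$.
A \emph{supercode} of $C_2$ is a code of dimension $k_1$ containing it.
We say that a property holds for \emph{almost every} $C_2$ if it fails
for a fraction $O(2^{-n})$ of the $[n,k_2]$ codes as $n\to\infty$. Put
\[
\Delta=R_1-R_2,\qquad h=\lceil4/\Delta\rceil.
\]
We first pass from the defect of $C_1$ to the defect of the pair.

\begin{lemma}\label{lem:relative}
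For almost every $C_2$, all supercodes $C_1$ and all
$1\le t\le\Delta n/3$ satisfy
\[
\sigma_t(C_1,C_2)\ge\sigma_{t+h}(C_1)-h.
\]
\end{lemma}
\begin{IEEEproof}
Let $|I|\le n-k_2-\Delta n/2$. By Lemma \ref{lem:random}, a uniformly
random $C_2$ has $\dim C_2\cap V_I\ge h$ with probability at most
$4q^{-h\Delta n/2}\le4q^{-2n}$. So almost every $C_2$ has
$\dim C_2\cap V_I<h$ for all such $I$.

Take a set $I$ of size $d_{t+h}(C_1)$ with $\dim C_1\cap V_I\ge t+h$.
By the Singleton bound, $|I|\le n-k_1+t+h\le n-k_2-\Delta n/2$ for large
$n$. Hence $M_t(C_1,C_2)\le d_{t+h}(C_1)$, which is the claim.
\end{IEEEproof}

\begin{theorem}\label{th:order}
For any prime power $q$ and any $0<R_2<R_1<1$ there is $c>0$ such that
almost every $C_2$ satisfies
\begin{equation}
\Bigl\lfloor\frac{cn}{t}\Bigr\rfloor\le\sigma_t^*(k_1,C_2)
\le\Bigl\lfloor\frac{n\log_q2+\log_q(8n^2)}{t}\Bigr\rfloor
\label{eq:order}
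\end{equation}
for all $1\le t\le k_1-k_2$. The upper bound holds for every $C_2$, and
one supercode satisfies it for all $t$.
\end{theorem}
\begin{IEEEproof}
The upper bound follows from Proposition \ref{prop:direct}.

Apply Theorem \ref{th:count} with $\epsilon=R_2(1-R_1)/2$, and call the
resulting constant $c_1$. We may assume $c_1\le\min\{R_1,1-R_1\}$. Call
an $[n,k_1]$ code $C$ exceptional if
$\sigma_u(C)<\lfloor c_1n/u\rfloor$ for some integer $1\le u\le c_1n$.
There are at most $nq^{\epsilon n^2}$ exceptional codes. By
Lemma \ref{lem:random}, a uniformly random $C_2$ lies in one of them with
probability at most
\[
nq^{\epsilon n^2-k_2(n-k_1)}=q^{-\epsilon n^2+O(n)}.
\]
So almost every $C_2$ has no exceptional supercode and satisfies
Lemma \ref{lem:relative}. Fix such a $C_2$ and any supercode $C_1$. Put
\[
c=\min\Bigl\{\frac{c_1}{(h+1)(h+2)},\ \frac{\Delta}{3}\Bigr\}.
\]
For $t>cn$ the lower bound in (\ref{eq:order}) is zero. For $t\le cn$
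let $u=t+h\le(h+1)t$. Then
\[
c_1n/u\ge(h+2)cn/t\ge cn/t+h+1.
\]
In particular $u\le c_1n$, and
\[
\sigma_t(C_1,C_2)\ge\lfloor c_1n/u\rfloor-h\ge cn/t.
\]
\end{IEEEproof}

In the setting of Proposition \ref{prop:source}, with
$t=\lceil n\tau\rceil$ and $0<\tau<c$, the theorem says that for almost
every $C_2$ the best RGHW is $n-k_1+t-\Theta(1/\tau)$. In particular no
supercode meets the Singleton bound exactly. We next determine the
coefficient of $n/t$ in the limit of small $R_1-R_2$.

\begin{theorem}\label{th:constant}
Let $0<R_1<1$ and $0<\gamma<H_q(R_1)$. There is $\lambda\in(0,R_1)$ such
that for each $R_2\in[R_1-\lambda,R_1)$ there is $L'$ with the following
property. Almost every $C_2$ satisfies
\[
(H_q(R_1)-\gamma)\frac nt\le\sigma_t^*(k_1,C_2)
\le(H_q(R_1)+\gamma)\frac nt
\]
for all $t$ with $L'\le t\le\sqrt n/L'$ or $L'\sqrt n\le t\le n/L'$.
\end{theorem}
\begin{IEEEproof}
Write $H=H_q(R_1)$. Let $\epsilon$ and $L$ be given by
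Theorem \ref{th:count2} for $R_1$ and $\gamma/2$, and put
$\lambda=\min\{\epsilon,R_1\}/2$. Call an $[n,k_1]$ code $C$ exceptional
if $\sigma_u(C)<s$ for some pair $(u,s)$ that satisfies the hypotheses
of that theorem. By Lemma \ref{lem:random}, a uniformly random $C_2$ has
an exceptional supercode with probability at most
\[
n^2q^{(k_1-k_2)(n-k_1)-\epsilon n^2}\le q^{-\epsilon n^2/2+O(n)}.
\]
Fix a $C_2$ that has none and satisfies Lemma \ref{lem:relative}.

Take $L'\ge h$ large. For $t$ in the stated ranges both $t$ and $n/t$
are at least $L'$, so $t\le\Delta n/3$. Put $u=t+h\le2t$ and
$s=\lfloor(H-\gamma/2)n/u\rfloor$. Then $u\ge L'$ and $s\ge HL'/4-1$.
Both are at most $2n/L'$, and one of them is at most $2\sqrt n/L'$. For
large $L'$ the pair $(u,s)$ therefore satisfies the hypotheses of
Theorem \ref{th:count2}. Every supercode $C_1$ then has
\[
\sigma_t(C_1,C_2)\ge s-h
\ge\Bigl(H-\frac\gamma2-\frac{2h+1}{L'}\Bigr)\frac nt.
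\]
This gives the lower bound once $L'\ge(4h+2)/\gamma$.

The code in Proposition \ref{prop:direct} has defect at most
$2n/t\le2n/L'$. Its value of $M_t/n$ is thus within $3/L'$ of $1-R_1$
for large $n$. For large $L'$ the upper bound follows from
(\ref{eq:direct}) and the continuity and symmetry of $H_q$.
\end{IEEEproof}

\begin{corollary}\label{cor:metric}
Let $0<R_2<R_1<1$, let $c$ be as in Theorem \ref{th:order}, and write
$\delta_t=\delta_q^*(t,R_1,R_2)$. For every $t\ge1$,
\[
\frac ct\le1-R_1-\delta_t\le\frac{H_q(\delta_t)}{t}.
\]
The lower and upper limits of $t(1-R_1-\delta_t)$ as $t\to\infty$ both
tend to $H_q(R_1)$ as $R_2$ increases to $R_1$.
\end{corollary}
\begin{IEEEproof}
The first inequality follows from Theorem \ref{th:order}. For the
second, put $\phi(x)=x+H_q(x)/t$. For any $C_2$,
Proposition \ref{prop:direct} gives a supercode whose value $x=M_t/n$
satisfies $\phi(x)\ge1-R_1-o(1)$, uniformly in $C_2$. Since $\phi$ is
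concave and $\phi(1)=1$, the same inequality holds on $[x,1]$, and hence
for the best supercode. Thus $\phi(\delta_t)\ge1-R_1$.

It follows that $\delta_t\to1-R_1$, and that the upper limit is at most
$H_q(R_1)$. By Theorem \ref{th:constant}, the lower limit is at least
$H_q(R_1)-\gamma$ when $R_1-R_2\le\lambda$.
\end{IEEEproof}

The second inequality of the corollary has the same form as the bound
of \cite[Theorem 13]{matsumoto14}. Among bounds valid for every $C_2$,
its order $1/t$ therefore cannot be improved at any rates
$0<R_2<R_1<1$.

\begin{remark}\label{rem:limits}
Theorem \ref{th:constant} does not hold for every $C_2$. If $C_2=V_J$
with $|J|=k_2$, then only sets $I$ disjoint from $J$ matter in the proof
of Proposition \ref{prop:direct}. The first term on the right of
(\ref{eq:direct}) can then be replaced by $(n-k_2)H_q(M_t/(n-k_2))$. This
is much smaller than $nH_q(R_1)$ when $R_1-R_2$, $1/t$ and $t/n$ are
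small. We do not know whether the lower bound of Theorem \ref{th:order}
holds for every $C_2$. For this reason we do not determine the metric
$\delta_q^0$ of \cite{matsumoto14}, in which $C_2$ is also optimized.
\end{remark}

\section{Conclusion}
We sharpened the asymptotic Singleton theorem for RGHW of
\cite{matsumoto14} to second order when the subcode is prescribed. For
fixed rates $0<R_2<R_1<1$ and almost every subcode, the best possible
defect has order $n/t$, from $t=1$ up to a constant fraction of $n$. For
small $R_1-R_2$, and $t$ far from $1$, $\sqrt n$ and $n$, the coefficient
is close to $H_q(R_1)$. It remains open whether a specially chosen pair
can have defect $o(n/t)$. Theorem \ref{th:count} shows that, for
$t=o(n)$, at most $q^{o(n^2)}$ single codes have so small a defect.

\end{document}
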